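# Local minimization of the weighted cluster function in the plane is PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cluster function of the $k$-means problem is a standard target for methods of local nonsmooth optimization. We prove that finding any local minimizer of this function without a redundant center is PLS-complete for points in the plane. The points carry weights, weights and coordinates are written in binary, and $k$ is part of the input. The same holds for finding any fixed point of Lloyd's method with $k$ distinct centers and nonempty clusters. This proves the weighted form of a conjecture of Roughgarden and Wang in dimension two, whereas on the line both problems are polynomially solvable. We also show that a fixed point with relative accuracy $\delta$ can be found in time polynomial in the input length and $1/\delta$. Here $1/\delta$ cannot be replaced by $\log(1/\delta)$ unless every problem in PLS is polynomially solvable.

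**Keywords:** nonsmooth optimization, local minimizer, cluster analysis, quasisecant, PLS-completeness.

**Mathematics Subject Classification:** 90C26, 90C60, 68Q17.

## 1 Introduction

This paper is concerned with the cost of finding a local solution of the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m w_i\min_{j=1,\dots,k}\|x^j-a^i\|^2,\qquad x=(x^1,\dots,x^k)\in(\mathbb R^n)^k. \tag{1}$$

The input consists of distinct rational points $a^i$, positive rational weights $w_i$ and an integer $k\le m$.

Global minimization of $f$ is NP-hard even for $n=2$ [11], so local methods are used. They include Lloyd's method [10] and methods of nonsmooth optimization [2]. Bagirov and Nazari Ganjehlou [1] single out sums of minima of smooth convex functions, and $f$ in particular, as a class to which their quasisecant method applies. They bound the work needed for approximate stationarity, while exact stationarity is reached only in the limit. We ask whether any method can complete the local minimization of $f$ in polynomial time.

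Several negative results concern particular methods. Lloyd's method can take exponentially many iterations in the plane [16], and it implicitly solves PSPACE-complete problems [13]. Other results concern combinatorial local optima. Single swaps for discrete $k$-means give a PLS-complete problem [4], and single point transfers give a PLS-hard problem [12]. Both reductions use unbounded dimension.

None of these results excludes a fast algorithm that finds *some* local minimizer of $f$. Roughgarden and Wang [13] conjectured that computing a local minimum of Lloyd's method is PLS-hard, and Brauer [4] lists this as the major open problem on the subject.

We prove the conjecture for weighted points with $n=2$ (Theorem 1). The solver may return any fixed point with $k$ distinct centers and nonempty clusters, whatever its cost. The weights in our construction are exponentially large, and we make no claim about unit weights.

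There are two geometric obstacles. First, a center has only two coordinates and interacts only with its neighbors. We arrange centers in wires that transmit small displacements and can cross each other. Second, the solver could evade this arrangement by spending its centers elsewhere. We add points of increasing weight that force the arrangement at every fixed point.

Some ingredients have precedents. Treating the binary digits of a potential by separate lockable circuits follows Skopalik and Vöcking [15]. Weighted planar gadgets for Lloyd's method appear in [16]. A quadratic is approximated by many absolute values, in a different reduction, in [9].

Section 2 defines the solutions that we consider. Section 3 encodes local search in a system of polynomial switches, and Section 4 lays this system out in the plane. The data set is constructed and the main theorem is proved in Section 5. Section 6 treats approximate solutions, and Section 7 contains conclusions.

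Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $\partial_v$ is the derivative with respect to the variable $u_v$, and $[t]$ is the projection of a number $t$ onto $[-3,3]$.

## 2 Quasisecants and stable partitions

For a partition $I=(I_1,\dots,I_k)$ of $\{1,\dots,m\}$ put

$$f_I(x)=\sum_j\sum_{i\in I_j}w_i\|x^j-a^i\|^2 .$$

The *cost* of $I$ is the minimum of $f_I$. It is attained at the weighted centroids of the clusters.

Suppose that $I$ assigns every point to a nearest center of $x$. Then $f\le f_I$, with equality at $x$, and convexity gives

$$f(x+hg)-f(x)\le h\langle\nabla f_I(x+hg),g\rangle,\qquad h>0,\ \|g\|=1 .$$

Thus $\nabla f_I(x+hg)$ is a quasisecant in the sense of [1]. If no cluster is empty, it tends to zero as $h\downarrow0$ exactly when $x$ consists of the centroids of $I$.

**Definition 1** *A partition into $k$ nonempty clusters is stable if its centroids $x^1,\dots,x^k$ are distinct and $\|a^i-x^j\|\le\|a^i-x^l\|$ for all $j,l$ and all $i\in I_j$.*

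**Definition 2** *A local minimizer of $f$ is proper if every center is the unique nearest center of some data point.*

Improper local minimizers are trivial to find: put one center at the centroid of the data and the others far away. The next proposition is standard, see for example [8].

**Proposition 1** *(i) At a proper local minimizer, every assignment of the points to nearest centers is a stable partition.*

*(ii) Suppose that a partition has $k$ nonempty clusters and that no transfer of one point, leaving all clusters nonempty, lowers its cost. Then it is stable and its centroids form a proper local minimizer.*

**Proof:** (i) The centers are distinct and the clusters are nonempty. Since $f\le f_I$ with equality at $x$, the point $x$ minimizes the convex function $f_I$.

(ii) Suppose that $i\in I_j$, $l\ne j$ and $\|a^i-x^l\|\le\|a^i-x^j\|$. If $a^i\neq x^j$, then $I_j$ is not a singleton. Transferring $i$ to $I_l$ does not increase $f_I(x)$ and it moves the centroid of $I_j$, so the cost decreases. If $a^i=x^j$, then $x^l=x^j$, and the preceding argument applies to any point of $I_l$.

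Hence every point is strictly nearest to its own centroid, and $f=f_I$ near $x$. △

The class PLS [7] consists of the search problems that reduce in polynomial time to finding a local optimum of a discrete problem whose initial solution, costs and improving moves are computable in polynomial time. By Proposition 1(ii), finding a stable partition and finding a proper local minimizer belong to PLS.

We use one external result [14]: *for graphs with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.* We call such a cut *locally optimal*.

## 3 A system of polynomial switches

Fix a weighted graph with $\nu$ vertices. A quantity is *polynomially bounded* if it is bounded by a polynomial in the encoding length of the graph. Cuts are strings $\omega\in\{0,1\}^\nu$, and $b\ge1$ is a number of bits such that their weights satisfy $\mathrm{val}(\omega)<2^b$. Let $\omega^+$ be the first better neighbor of $\omega$, or $\omega$ itself if there is none. In this section "within" refers to the maximum norm.

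### 3.1 Units and equilibria

For $j=1,\dots,b$ take a NAND circuit $T_j$ of polynomial size. Its inputs are $\omega$ and digits $d_1,\dots,d_{j-1}$, and it accepts exactly when

$$\mathrm{val}(\omega)\ge\sum_{i<j}d_i2^{b-i}+2^{b-j}. \tag{2}$$

The *record* of a computation is $\omega$ followed by the values of all gates. After adding idle gates, all records have the same length $N$.

For $\eta\in\mathbb R^N$ and $d\in\mathbb R^b$, let $V_j(\eta,d)$ be the sum of the squares of the following expressions:

- $\eta_i(1-\eta_i)$ for each $i$;
- for each gate, its coordinate plus the product of its two inputs minus $1$;
- the coordinate of the output gate minus $1$.

Then $V_j$ has degree four, does not involve $d_j,\dots,d_b$, and vanishes on accepting records. It also has a rounding property:

**(R)** If $d'$ is within $1/50$ of $d\in\{0,1\}^b$ and $V_j(\eta,d')\le10^{-4}$, then $\eta$ is within $1/50$ of an accepting record for the digits $d$.

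Indeed, $|\eta_i(1-\eta_i)|\le1/100$ puts $\eta_i$ within $1/50$ of $0$ or $1$. After rounding, each remaining expression is an integer of absolute value less than one.

We need one more NAND circuit $T$ of polynomial size, with inputs $\omega^1,\dots,\omega^b$ and $d$. It selects the first cut $\omega^*$ of largest weight among $\omega^1,\dots,\omega^b$. For every $j$ it outputs the record of $T_j$ on $(\omega^*)^+$ and $d$. We may assume that all outputs are gates. Number the gates $b+3,\dots,D$ in topological order, and put

$$N_0=36N+5,\qquad A=10^4(DN_0+3).$$

The system consists of *units*. A unit $\tau$ has a level $\ell(\tau)$, two real variables $y_\tau,z_\tau$ and a polynomial $g_\tau$. We call $y_\tau$ its *signal*. There are four kinds of units.

1. *Registers.* For $1\le j\le b$ and $j\le l\le D$, the unit $(j,l)$ has level $l$ and additional variables $\eta^{j,l}\in\mathbb R^N$. With $\hat y=(y_{(1,1)},\dots,y_{(b,b)})$,
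$$g_{(j,l)}=AV_j(\eta^{j,l},\hat y)+\|\eta^{j,l}-\eta^{j,l-1}\|^2-(D+1-l)N_0 .$$
The middle term is omitted when $l=j$.

2. *Readers.* For $j\le b$ and $i\le\nu$ there is a unit of level $b+2$ with $g=4-6\eta^{j,j}_i$. It represents the input $\omega^j_i$ of $T$. The input $d_j$ is represented by the unit $(j,j)$.

3. *Gates.* Gate number $l$ of $T$ is a unit of level $l$ with $g=6y'y''-2$, where $y',y''$ are the signals of its inputs. Let $o^j$ be the vector of signals of the $j$-th output record.

4. *Feeders.* For $j\le b$ the unit $(j,D+1)$ has level $D+1$ and $g=\|o^j-\eta^{j,D}\|^2-N_0$.

The unit $(j,j)$ is meant to hold a witness for the $j$-th digit of the weight of a cut. If $T$ finds a better cut, a new witness travels from level $D+1$ back to level $j$.

Let $u\in[-3,3]^{n_0}$ collect all variables. Each variable $u_v$ has the level $\ell(v)$ of its unit. No $g_\tau$ contains a $z$-variable. Apart from the register variables of $\tau$ itself, $g_\tau$ contains only variables of smaller level.

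Choose an integer $Z\ge1+\max|g_\tau|$, the maximum being over all units and the box, and put

$$P_\tau=\tfrac12y_\tau^2+\tfrac12(Zz_\tau-g_\tau)^2 .$$

Choose an integer $B\ge1$ that bounds, on the box, every sum $\sum_\tau(|\partial_vP_\tau|+|\partial_vg_\tau|)$ and the Lipschitz constant of every $AV_j$ in the maximum norm. Polynomially bounded $Z$ and $B$ can be read off from the coefficients. Set $q=10B$ and $\lambda=q^{-2}$. For a vector $s$ of bits $s_\tau\in\{0,1\}$ define

$$E_s(u)=\sum_\tau\lambda^{\ell(\tau)}\big(P_\tau(u)-s_\tau(y_\tau-Zz_\tau)\big),\qquad G_v=\lambda^{-\ell(v)}\partial_vE_s(u).$$

**Definition 3** *A pair $(u,s)$ with $u\in[-3,3]^{n_0}$ is an equilibrium if, for all $v$ and $\tau$,*

*(a) $G_v\le\lambda^2$ when $u_v\ge-2$, and $G_v\ge-\lambda^2$ when $u_v\le2$;*

*(b) $y_\tau-Zz_\tau\ge-\lambda^2$ when $s_\tau=1$, and $y_\tau-Zz_\tau\le\lambda^2$ when $s_\tau=0$.*

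**Proposition 2** *Let $(u,s)$ be an equilibrium, and let $\omega^1,\dots,\omega^b$ be given by the bits of the readers. Then the cut $\omega^*$ selected from them is locally optimal.*

**Proof:** Put $\rho=2\lambda B=1/(50B)$. By considering the sign of $u_v-t$, we obtain from (a) that for $\alpha>0$ and $|t|\le2$

$$|G_v-\alpha(u_v-t)|\le e\quad\Longrightarrow\quad\alpha|u_v-t|\le e+\lambda^2. \tag{3}$$

*Switching.* For the variable $y_\tau$ we have $|G_v-(y_\tau-s_\tau)|\le\lambda B$. For $z_\tau$ we have $G_v=Z^2(z_\tau-(g_\tau-s_\tau)/Z)$. Therefore

$$|y_\tau-s_\tau|\le\rho,\qquad|g_\tau-Zz_\tau-s_\tau|\le\lambda^2. \tag{4}$$

So $y_\tau-Zz_\tau$ differs from $2s_\tau-g_\tau$ by at most $\rho+\lambda^2$, and (b) yields

$$s_\tau=1\ \Rightarrow\ g_\tau<3,\qquad s_\tau=0\ \Rightarrow\ g_\tau>-1. \tag{5}$$

Put $d_j=s_{(j,j)}$. By (4) and (5), the bit of each gate is the NAND of the bits of its inputs. Hence $o^j$ is within $\rho$ of the record of $T_j$ on $(\omega^*)^+$ and $d$. Every feeder has $g\le-5$, so its bit is $1$.

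If a register $(j,l)$ has bit $1$, then

$$AV_j(\eta^{j,l},\hat y)<(D+1-l)N_0+3, \tag{6}$$

and by (R) the vector $\eta^{j,l}$ is within $1/50$ of an accepting record. When $l=j$, applying (5) to the readers shows that the cut in this record is $\omega^j$.

*Copying.* Suppose that $s_{(j,l)}=0$ and $s_{(j,l+1)}=1$, where $j\le l\le D$. Put $\eta'=\eta^{j,l+1}$ if $l<D$, and $\eta'=o^j$ if $l=D$. In both cases $|\eta'_i|\le2$.

The variable $u_v=\eta^{j,l}_i$ occurs only in these two units and possibly in a reader, whose level is at least $l+2$. Since $\partial_vP_\tau=(g_\tau-Zz_\tau)\partial_vg_\tau$, it follows from (4) that

$$|G_v-2\lambda(\eta^{j,l}_i-\eta'_i)|\le2\lambda^2B .$$

By (3), $\eta^{j,l}$ is within $\rho$ of $\eta'$.

*Improvement.* Let $\Pi=\sum_jd_j2^{b-j}$. Applying (2) at the last index with $d_j=1$, if there is one, gives $\mathrm{val}(\omega^*)\ge\Pi$. Suppose that $\omega^*$ is not locally optimal. Then

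$$\Pi+1\le\mathrm{val}((\omega^*)^+)<2^b,$$

so some digit is zero. Let $j$ be the last index with $d_j=0$. For this $j$ the right side of (2) equals $\Pi+1$. Thus $T_j$ accepts $(\omega^*)^+$, and $AV_j(o^j,\hat y)\le B\rho<3$.

We show by downward induction on $l$ that $s_{(j,l)}=1$. This holds for $l=D+1$. Suppose that $s_{(j,l+1)}=1$ but $s_{(j,l)}=0$. By (6), or by the last estimate if $l=D$,

$$AV_j(\eta',\hat y)<(D-l)N_0+3.$$

Copying gives $AV_j(\eta^{j,l},\hat y)<(D-l)N_0+4$. Hence $g_{(j,l)}<4+36N-N_0=-1$, contrary to (5). The induction ends with $d_j=1$, which is a contradiction. △

### 3.2 Separation of variables

We now replace $E_s$ by functions of one variable with bilinear couplings. We use the identity

$$u_{v_1}\cdots u_{v_\mu}=\frac1{2^\mu\mu!}\sum_{e\in\{\pm1\}^\mu}e_1\cdots e_\mu\,(e_1u_{v_1}+\dots+e_\mu u_{v_\mu})^\mu,$$

in which variables may repeat.

For each monomial $c\,u_{v_1}\cdots u_{v_\mu}$ of $P_\tau$, where $1\le\mu\le8$, and each $e$, introduce a *row* $r$ of level $\ell(\tau)$ with

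$$\langle\alpha^r,u\rangle=\frac1{24}\sum_ie_iu_{v_i},\qquad\varphi_r(t)=\frac{c\,e_1\cdots e_\mu}{2^\mu\mu!}(24t)^\mu .$$

For each unit introduce two further rows of its level. They have $\varphi_r=0$ and the linear forms $(y_\tau-Zz_\tau)/(6Z)$ and $(y_\tau+Zz_\tau)/(6Z)$. The first is the *switch row* of $\tau$, and for it we write $s_r=s_\tau$. For all other rows $s_r=0$.

Number the rows $1,\dots,R$. Then $|\alpha^r_v|\le1$, and $|\langle\alpha^r,u\rangle|\le1$ on the box. Also $\alpha^r_v=0$ unless $\ell(v)\le\ell(r)$. By construction,

$$G_v=\sum_r\lambda^{\ell(r)-\ell(v)}\alpha^r_v\big(\varphi_r'(\langle\alpha^r,u\rangle)-6Zs_r\big). \tag{7}$$

Summation over the signs cancels all mixed terms in $\sum_r\lambda^{\ell(r)}\langle\alpha^r,u\rangle^2$. Differentiating this sum gives

$$\sum_r\lambda^{\ell(r)-\ell(v)}\alpha^r_v\langle\alpha^r,u\rangle=\kappa_vu_v\quad\text{with }0\le\kappa_v\le R. \tag{8}$$

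Take a polynomially bounded integer $B_1\ge6Z+1+|\varphi_r'|+|\varphi_r''|$, valid for all rows on $[-3,3]$, and put $K=3RB_1^2q^4$. Rows and variables are both called *wires*. Define

$$\psi_r(t)=Kt+\varphi_r'(t),\quad\psi_v(t)=K\kappa_vt,\quad J_{rv}=K\alpha^r_v,\quad J_{vr}=K\lambda^{\ell(r)-\ell(v)}\alpha^r_v .$$

All other couplings $J_{ii'}$ are zero, and $s_v=0$. Given values $\xi_i\in[-3,3]$ on the wires, put

$$\Gamma_i=\psi_i(\xi_i)-6Zs_i-\sum_{i'}J_{ii'}\xi_{i'} .$$

**Definition 4** *The pair $(\xi,s)$ is balanced if*

*(a) on each wire, $\Gamma_i\le1/K$ when $\xi_i\ge-2$, and $\Gamma_i\ge-1/K$ when $\xi_i\le2$;*

*(b) on each switch row, $\xi_r\ge-1/K$ when $s_r=1$, and $\xi_r\le1/K$ when $s_r=0$.*

**Proposition 3** *If $(\xi,s)$ is balanced and $u_v=\xi_v$ for all variables, then $(u,s)$ is an equilibrium.*

**Proof:** We have $\Gamma_r=K(\xi_r-\langle\alpha^r,u\rangle)+\varphi_r'(\xi_r)-6Zs_r$. If $\xi_r\ge2$ then $\Gamma_r>1$, and if $\xi_r\le-2$ then $\Gamma_r<-1$. Both cases are excluded. Consequently

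$$|\Gamma_r|\le1/K,\qquad|\xi_r-\langle\alpha^r,u\rangle|\le B_1/K.$$

By (8),

$$\Gamma_v=\sum_r\lambda^{\ell(r)-\ell(v)}\alpha^r_vK(\langle\alpha^r,u\rangle-\xi_r)=\sum_r\lambda^{\ell(r)-\ell(v)}\alpha^r_v\big(\varphi_r'(\xi_r)-6Zs_r-\Gamma_r\big).$$

Comparison with (7) gives $|\Gamma_v-G_v|\le R(B_1^2+1)/K\le\lambda^2-1/K$. This proves Definition 3(a).

On a switch row $y_\tau-Zz_\tau=6Z\langle\alpha^r,u\rangle$, and $6Z(B_1+1)/K\le\lambda^2$. This proves Definition 3(b). △

## 4 Wires in the plane

This section describes a finite system that will be the linearization of our clustering problem. Put

$$C=2n_0+2,\quad L=100C,\quad H=3L+1,\quad X_c=Lc+c^2,\quad Y=(R+1)H,\quad Q=10(X_C+Y).$$

The *sites* are the points $\sigma(c,r)=(X_c,rH)$ with $1\le c\le C$ and $0\le r\le R+1$. A site in column $c$ has *mass* $W_\sigma=Q^{2c}$. The gaps $\Delta_c=X_c-X_{c-1}=L+2c-1$ are odd, increase by $2$, and lie between $L$ and $1.02L$.

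Each wire is a chain of *links*. A link joins its *first* site to an adjacent *second* site, and it has the level of its wire.

- Row $r$ consists of the links from $\sigma(c,r)$ to $\sigma(c+1,r)$, where $3\le c<C$.
- Variable $v$ consists of the links from $\sigma(2v+1,r)$ to $\sigma(2v+1,r+1)$, where $0\le r\le R$.

Let $\varepsilon$ be the reciprocal of an integer, with $\varepsilon K\le1$ and $\varepsilon|\psi_i'|\le1/2$ on $[-3,3]$ for all wires. The link of row $r$ that starts in column $2v+1$ has the *offset*

$$\theta=\tfrac12\varepsilon K\alpha^r_v\,q^{\ell(v)-\ell(r)},\qquad|\theta|\le\varepsilon K .$$

All other links have offset zero.

Consider a link $j$ from $\sigma$ to $\sigma'$ with offset $\theta$, where $\sigma$ lies in column $c$. Define

$$h_j=\tfrac12\|\sigma'-\sigma\|,\qquad p^j=\tfrac12(\sigma+\sigma')+(0,\theta h_j),\qquad F_j=q^{-\ell(j)}Q^c,$$

$$\beta_{j\sigma}=(p^j-\sigma)/h_j,\qquad\beta_{j\sigma'}=(\sigma'-p^j)/h_j .$$

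The last two vectors are $(1,\theta)$ and $(1,-\theta)$ for a horizontal link, and both are $(0,1)$ for a vertical link. At all other sites $\beta_{j\sigma}=0$. Define a matrix indexed by the links:

$$M_{jj'}=\lambda^{-\ell(j)}F_jF_{j'}\sum_\sigma\langle\beta_{j\sigma},\beta_{j'\sigma}\rangle/W_\sigma. \tag{9}$$

Let $M^0$ be this matrix with all offsets set to zero. It is symmetric and has one tridiagonal block for each wire. For a row, the diagonal entries are $1+Q^{-2}$ and the adjacent entries are $1/Q$. For a variable they are $2$ and $1$. Put $\pi_j=\sum_{j'}M^0_{jj'}\in[1,4]$.

The offsets make only the following changes. Let $j$ be the horizontal link starting at $\sigma(2v+1,r)$, and let $j'$ be either of the two vertical links at that site. Then

$$M_{jj}=(1+\theta^2)M^0_{jj},\qquad M_{jj'}=\tfrac12\varepsilon J_{rv},\qquad M_{j'j}=\tfrac12\varepsilon J_{vr}. \tag{10}$$

For the first link $j$ of wire $i$ put $\chi_j(t)=[t]-\varepsilon\psi_i([t])/\pi_j$. For every other link put $\chi_j(t)=[t]$. These functions are $2$-Lipschitz and strictly increasing on $[-3,3]$.

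Each link carries *steps* with thresholds $\bar t=-3+\varepsilon^2,-3+2\varepsilon^2,\dots,3$ and heights $\chi_j(\bar t)-\chi_j(\bar t-\varepsilon^2)$. The first link of a switch row also carries a *switch step*, with threshold $0$ and height $6Z\varepsilon/\pi_j$.

A *state* declares each step active or inactive. It determines the following quantities:

- $\zeta_j$ is $\chi_j(-3)$ plus the heights of the active steps of link $j$;
- $t_j=(M\zeta)_j/\pi_j$;
- on a switch row, $s_r=1$ if the switch step is active and $s_r=0$ otherwise.

**Definition 5** *A state is consistent if, on each link $j$, the active steps have $\bar t\le t_j+\varepsilon^2$ and the inactive steps have $\bar t\ge t_j-\varepsilon^2$.*

In Section 5 the steps become data points near $p^j$, and $t_j$ measures the displacement of the boundary between two clusters.

**Proposition 4** *One can choose $\varepsilon$, with $1/\varepsilon$ polynomially bounded, so that for every consistent state there is a vector $\xi$ for which $(\xi,s)$ is balanced.*

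**Proof:** In this proof the constants in $O(\cdot)$ are polynomially bounded and independent of $\varepsilon$ and of the state.

Let $j(i)$ be the first link of wire $i$, and put $\xi_i=[t_{j(i)}]$. By consistency, $\zeta_j$ without the switch step lies between $\chi_j(t_j-2\varepsilon^2)$ and $\chi_j(t_j+\varepsilon^2)$. Thus, on wire $i$,

$$\pi_j\zeta_j=\pi_j[t_j]+O(\varepsilon^2)-\begin{cases}\varepsilon(\psi_i(\xi_i)-6Zs_i),&j=j(i),\\0,&j\ne j(i).\end{cases} \tag{11}$$

In particular, $\zeta_j=[t_j]+O(\varepsilon)$ and $t_j=O(1)$.

We first show that $\zeta$ is almost constant along a wire. By (10),

$$\pi_j(t_j-\zeta_j)=\sum_{j'}M^0_{jj'}(\zeta_{j'}-\zeta_j)+O(\varepsilon). \tag{12}$$

Multiply by $\zeta_j$ and sum over the links of wire $i$. Since $[t](t-[t])\ge0$, the left side is at least $-O(\varepsilon)$. The right side equals

$$-\sum M^0_{jj'}(\zeta_j-\zeta_{j'})^2+O(\varepsilon),$$

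where the sum is over unordered pairs of consecutive links. Here $M^0_{jj'}\ge1/Q$, and both $Q$ and the length of the wire are polynomially bounded. Hence $\zeta_j=\xi_i+O(\sqrt\varepsilon)$ on the whole wire. By (12), also $t_j=\xi_i+O(\sqrt\varepsilon)$.

Now sum the equations $\pi_jt_j=(M\zeta)_j$ over wire $i$. The symmetry of $M^0$ and (10) give

$$\sum_j\pi_jt_j=\sum_j\pi_j\zeta_j+\varepsilon\sum_{i'}J_{ii'}\xi_{i'}+O(\varepsilon^{3/2}).$$

Substituting (11), we obtain

$$\sum_j\pi_j(t_j-[t_j])=-\varepsilon\Gamma_i+O(\varepsilon^{3/2}).$$

Let $\varepsilon$ be small enough that $|t_j-\xi_i|\le1$ on each wire $i$. If $\xi_i\ge-2$, all these $t_j$ are at least $-3$. The left side is then nonnegative, so $\Gamma_i\le O(\sqrt\varepsilon)$. In the same way, $\xi_i\le2$ implies $\Gamma_i\ge-O(\sqrt\varepsilon)$.

Consistency of the switch steps gives Definition 4(b) with tolerance $\varepsilon^2$. A sufficiently large polynomial value of $1/\varepsilon$ makes all these errors at most $1/K$. △

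## 5 The clustering problem

Fix $\varepsilon$ as in Proposition 4. Let $m_0$ be the number of steps and put

$$k=C(R+2)+m_0+Y+1 .$$

The data depend on a large integer $\Omega$. In this section the constants in $O(\cdot)$ are independent of $\Omega$ and of the partition. These constants, and the reciprocals of all positive margins used below, are at most exponential in a polynomial of the input length. Therefore a number $\Omega$ with polynomially many bits is large enough for every assertion.

### 5.1 The data

There are three kinds of data points.

*Light points.* A step with threshold $\bar t$ and height $\gamma$, on a link $j$ from $\sigma$ to $\sigma'$, becomes a point of weight $F_j\gamma/h_j$ at

$$p^j+\frac{\pi_j\lambda^{\ell(j)}\bar t}{2\Omega F_j}\cdot\frac{\sigma'-\sigma}{\|\sigma'-\sigma\|}. \tag{13}$$

Let $w_0$ be the total weight of the light points.

*Background points.* These are the integer points of two sets.

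- The *corridor* is the broken line through $(0,Y)$, $(0,0)$, $(-2k,0)$, $(-2k,-100)$, $(2,-100)$.
- The *field* is the rectangle $[2,X_C+100]\times[-100,Y+100]$ with the slits $[X_c-2,X_c+2]\times[-2,\infty)$, $c=1,\dots,C$, removed.

Join background points at distance one. The resulting graph is connected. The *depth* of a point is its graph distance from $(0,Y)$. The points of depth at most $2k$ form an initial part of the corridor, with one point of each depth, and their first coordinates are nonpositive.

List the background points in order of nonincreasing depth. Give the $i$-th point the weight $w_0\Theta^i$, where $\Theta=20(2k+X_C+Y+300)$.

*Anchors.* Since $H$ and all $\Delta_c$ are odd, each background point has a unique nearest site. Let $\mathcal B_\sigma$ be the set of background points whose nearest site is $\sigma$. Let $\zeta_j^-$ and $\zeta_j^+$ be the values of $\zeta_j$ when no step and when every step is active.

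For each site $\sigma$ add one point, its *anchor*. Choose its weight and position so that, together with $\mathcal B_\sigma$, it has total weight $\Omega W_\sigma$ and moment

$$\sum w(a)(a-\sigma)=\sum_{j:\ \sigma\text{ first}}F_j\zeta_j^-\beta_{j\sigma}+\sum_{j:\ \sigma\text{ second}}F_j\zeta_j^+\beta_{j\sigma}. \tag{14}$$

The anchor has weight $\Omega W_\sigma-O(1)>0$ and position $\sigma+O(1/\Omega)$. We take $\Omega$ so large that it lies within $1/10$ of $\sigma$.

### 5.2 Location of the centers

**Proposition 5** *For large $\Omega$, every stable partition of these data into $k$ clusters has the following properties. Different anchors lie in different clusters. The centroid $x^\sigma$ of the cluster containing the anchor of $\sigma$ is $\sigma+O(1/\Omega)$. Every other centroid has first coordinate at most $1/10$.*

**Proof:** Call a cluster *heavy* if it contains an anchor, *light* if it contains only light points, and *free* otherwise. The heaviest point of a free cluster is a background point, which we call its *top*.

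The other points of a free cluster weigh at most $2/\Theta$ times as much as its top, and the data have diameter at most $\Theta/20$. So the centroid of a free cluster is within $1/10$ of its top.

Let $c$ be the last column represented among the anchors of a heavy cluster. The anchors of earlier columns move its centroid by at most $2(R+2)(X_C+Y)/Q^2+O(1/\Omega)$, where the first term is at most $1/50$. So the centroid is within $1/10$ of the segment $\{X_c\}\times[0,Y]$. Because of the slits, it is at distance at least $2.9$ from every background point.

*Free clusters.* Let $a$ be a top of depth $t>0$, and let $a'$ be a neighbor of depth $t-1$. The point $a'$ is heavier, so it belongs to another cluster. By stability, the centroid of that cluster is within $1.1$ of $a'$. That cluster is therefore free, and its top is within $1.2$ of $a'$. This top equals $a'$ or is adjacent to it, and it is at least as heavy as $a'$. Its depth is thus $t-1$ or $t-2$.

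Repeating the argument gives a sequence of distinct tops that ends at depth zero. There are only $k$ clusters, so every top has depth at most $2k$. This proves the last assertion for free clusters.

At most $C(R+2)$ clusters are heavy and at most $m_0$ are light. Hence at least $Y+1$ are free, and some top has depth at least $Y$. For each $r=0,\dots,R+1$, the sequence starting from this top contains $(0,rH)$ or $(0,rH+1)$. This proves the case $c=1$ of the statement

$$\text{every site of column }c\text{ has a centroid within distance }\Delta_c+0.2. \tag{15}$$

*Heavy clusters.* Assume (15) for $c$, and let $\sigma$ be a site of this column. Stability at its anchor gives $\|x^\sigma-\sigma\|\le\Delta_c+0.4$.

If this cluster contained an anchor of a later column, the distance would be at least $\Delta_{c+1}-0.1=\Delta_c+1.9$. If it contained a second anchor of column $c$, we would have $H\le2\Delta_c+0.8$. Both are impossible. Anchors of earlier columns were excluded at the earlier steps of the induction.

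So the cluster has exactly one anchor, and $x^\sigma=\sigma+O(1/\Omega)$. This gives (15) for $c+1$ and completes the induction.

*Light clusters.* Suppose that $x$ is the centroid of a light cluster. Then $x\in[X_3,X_C]\times[0,Y]$. At most one heavy centroid $x'$ is within distance $50$ of $x$, and $x'\ne x$ by Definition 1. Put $g=(x-x')/\|x-x'\|$, or take any unit vector if there is no such $x'$.

There is a background point $a$ within distance $5$ of $x+10g$. To find it, round to an integer point and, if necessary, move horizontally out of a slit. Since $\langle a-x,g\rangle>0$, the point $a$ is strictly closer to $x$ than to $x'$. Since $\|a-x\|\le15$, it is strictly closer to $x$ than to any other heavy or free centroid. So $a$ belongs to a light cluster, which is impossible. Hence there are no light clusters. △

### 5.3 The main result

**Theorem 1** *Fix any dimension $n\ge2$. Let the weights and coordinates in (1) be given in binary, and let $k$ be part of the input. Then finding a stable partition and finding a proper local minimizer are both PLS-complete.*

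**Proof:** Membership was shown in Section 2. By Proposition 1(i), it suffices to prove hardness for stable partitions. It also suffices to take $n=2$, because centroids of points in a plane lie in that plane.

The construction has polynomially many points, and its numbers have polynomially many bits and are computable in polynomial time. The corridor alone has more than $k$ points. Coincident data points can be merged by adding their weights. A stable partition of the merged data is a stable partition of the original data.

Take any stable partition, and let $\sigma$ be a site in a column $c\ge3$. The points of $\mathcal B_\sigma$, and the light points of the links at $\sigma$, are at distance less than $2L$ from $\sigma$. Their first coordinates exceed $2.5L$. By Proposition 5, they belong to clusters that contain anchors.

Each background point has a unique nearest site, and the nearest sites of $p^j$ are exactly the two ends of link $j$. It follows that, for large $\Omega$:

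- the background points in the cluster of $\sigma$ are exactly those of $\mathcal B_\sigma$;
- each light point belongs to the cluster of one of the two ends of its link.

Declare a step active if its point belongs to the cluster of the first site of its link. We show that this state is consistent.

If $\sigma$ is the first site of link $j$, its cluster contains the active points of that link. Their moment about $\sigma$ is $F_j(\zeta_j-\zeta_j^-)\beta_{j\sigma}+O(1/\Omega)$. If $\sigma$ is the second site, its cluster contains the inactive points, whose moment is $F_j(\zeta_j-\zeta_j^+)\beta_{j\sigma}+O(1/\Omega)$. The cluster has weight $\Omega W_\sigma+O(1)$, so (14) gives

$$x^\sigma=\sigma+\frac1{\Omega W_\sigma}\sum_jF_j\zeta_j\beta_{j\sigma}+O(\Omega^{-2}). \tag{16}$$

Let $a$ be the light point (13). Since $p^j$ is equidistant from $\sigma$ and $\sigma'$, expanding the squares gives

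$$\|a-x^{\sigma'}\|^2-\|a-x^\sigma\|^2=2h_j\Big(\langle\beta_{j\sigma},x^\sigma-\sigma\rangle+\langle\beta_{j\sigma'},x^{\sigma'}-\sigma'\rangle-\frac{\pi_j\lambda^{\ell(j)}\bar t}{\Omega F_j}\Big)+O(\Omega^{-2}).$$

By (16) and (9), the right side equals

$$\frac{2h_j\pi_j\lambda^{\ell(j)}}{\Omega F_j}\,(t_j-\bar t)+O(\Omega^{-2}).$$

By stability, this quantity is nonnegative for an active step and nonpositive for an inactive one. For large $\Omega$ the state is therefore consistent.

Propositions 4 and 3 show that its bits $s$ belong to an equilibrium. These bits are read directly from the partition. By Proposition 2, they yield a locally optimal cut in polynomial time. The result of [14] completes the proof. △

**Corollary 1** *For planar data with weights and coordinates in binary and $k$ part of the input, finding a local optimum is PLS-hard for every neighborhood on partitions whose local optima are stable. This includes every neighborhood that contains the single point transfers.*

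**Proof:** The first statement follows from Theorem 1, and the second from Proposition 1(ii). △

**Remark 1** For $n=1$ a global minimizer can be found in polynomial time by dynamic programming [17]. The same is true when $n$ and $k$ are both fixed, by enumerating Voronoi partitions [6]. So, unless all of PLS is polynomially solvable, the dimension in Theorem 1 cannot be lowered and $k$ cannot be fixed.

## 6 Approximately stable partitions

The light points lie exponentially close to the boundaries between clusters. We now show that hardness depends on such precision.

For $\delta\in(0,1]$, call a partition *$\delta$-stable* if it satisfies Definition 1 with the weaker inequalities $\|a^i-x^j\|\le(1+\delta)\|a^i-x^l\|$. A relaxation of this kind was studied in [5]. The next algorithm combines Lloyd's step with merging and splitting, a device that goes back to [3]. We assume $k<m$, since the case $k=m$ is trivial.

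**Algorithm 1** Computation of a $\delta$-stable partition.

*Step 1.* Choose a partition $I$ into $k$ nonempty clusters.

*Step 2.* Let $\Phi$ be the cost of $I$ and $x$ its centroids. Assign every point to a nearest center of $x$, and call the result $I'$.

*Step 3.* If $I'$ has no empty cluster and merging some two clusters raises its cost by at most $\Phi/(2m)$, merge one such pair.

*Step 4.* If $I'$ has $k$ nonempty clusters, go to Step 5. Otherwise, repeatedly turn the point with the largest contribution to the cost into a new cluster, until there are $k$. Set $I=I'$ and go to Step 2.

*Step 5.* If the cost of $I'$ is at most $(1-\delta^2/(72m))\Phi$, set $I=I'$ and go to Step 2. Otherwise return $I'$.

**Theorem 2** *For arbitrary positive weights and any dimension, Algorithm 1 returns a $\delta$-stable partition after at most*

$$1+72m\delta^{-2}\ln(\Phi_0/f_*)$$

*iterations, where $\Phi_0$ is the initial cost and $f_*=\min f$. For rational data its running time is polynomial in the input length and $1/\delta$. Even for $n=2$, no algorithm for this task is polynomial in the input length and $\log(1/\delta)$, unless every problem in PLS is polynomially solvable.*

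**Proof:** Since $k<m$, all costs are positive. So the point chosen in Step 4 is not a singleton, and separating it multiplies the cost by at most $1-1/m$. An iteration that ends in Step 4 therefore ends with cost at most

$$\Big(1+\frac1{2m}\Big)\Big(1-\frac1m\Big)\Phi\le\Big(1-\frac1{2m}\Big)\Phi .$$

Together with Step 5, this gives the bound on the number of iterations. Costs are rational numbers of polynomial length, so $\ln(\Phi_0/f_*)$ is polynomial in the input length.

At termination, let $\bar x^j$ and $\bar w_j$ be the centroids and weights of the clusters of $I'$. Since $f_{I'}(x)\le\Phi$, Step 5 gives

$$\bar w_j\|x^j-\bar x^j\|^2\le\frac{\delta^2\Phi}{72m}.$$

Merging clusters $j$ and $l$ raises the cost by $\bar w_j\bar w_l(\bar w_j+\bar w_l)^{-1}\|\bar x^j-\bar x^l\|^2$. No merge took place, so $\bar w_j\|\bar x^j-\bar x^l\|^2>\Phi/(2m)$ for $l\ne j$. Thus the centroids are distinct and $\|x^j-\bar x^j\|\le(\delta/6)\|\bar x^j-\bar x^l\|$.

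For $i\in I'_j$ we have $\|a^i-x^j\|\le\|a^i-x^l\|$, and hence

$$\|a^i-\bar x^j\|\le\|a^i-\bar x^l\|+\frac\delta3\big(\|a^i-\bar x^j\|+\|a^i-\bar x^l\|\big).$$

Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, the partition is $\delta$-stable.

Finally, the squared distances between data points and centroids are rational numbers of polynomial length. So there is a $\delta$ with polynomially many bits for which every $\delta$-stable partition is stable. The last assertion now follows from Theorem 1. △

## 7 Conclusions

We proved that finding a proper local minimizer of the weighted cluster function, or just a stable partition, is PLS-complete in the plane when the data are given in binary and $k$ is part of the input. The result does not depend on the method or on its starting point. Unless all of PLS is polynomially solvable, no choice of quasisecants, bundles, restarts or combinatorial moves gives a polynomial algorithm for either problem. Approximate stability, in contrast, is attainable in time polynomial in the input length and the inverse accuracy.

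The reduction uses exponentially large weights. It also uses the fact that each data point belongs wholly to one cluster. For that reason it does not cover general Clarke stationary points, at which only a convex combination of the gradients $\nabla f_I$ has to vanish.
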